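# heSRPT in Three Inequalities: Offline Optimality When Weights Favor Small Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

A data center that runs parallelizable jobs must decide how to split its servers among them. Berg, Vesilo and Harchol-Balter solved this problem for continuously divisible servers and jobs of known size that are all present at time 0 and share the speedup function $s(n)=n^p$, $0<p<1$. Their closed-form policy, heSRPT, minimizes weighted flow time whenever the weights favor small jobs. This covers mean slowdown and mean flow time.

We prove their theorem, in the same generality, by one chain of three inequalities: rearrangement, AM–GM, and rearrangement again. The chain bounds every policy from below and is tight for heSRPT. Its equality cases identify all optimal policies. The completion order and the scale-free property, on which the original proof is built, follow as corollaries.

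With implicitly defined coefficients, the same chain also handles a common speedup function that is continuous, nondecreasing and concave, and that vanishes at 0 but not everywhere.

## 1. Introduction

A parallelizable job runs faster on more servers, but each extra server helps less than the one before. A scheduler therefore faces a conflict. Concentrating servers on the smallest job produces an early departure, while spreading them evenly gets the most work done.

Berg, Vesilo and Harchol-Balter [1] found the exact compromise in the model below, and named it high-efficiency SRPT (heSRPT). Their proof establishes several structural properties of an optimal policy, and then optimizes over the policies that have them. This paper gives a short proof that needs no advance knowledge of an optimal policy, not even that one exists.

### The Model

We use the model of [1]. There are $N$ servers, treated as one continuously divisible resource, and $M$ jobs, all present at time 0. Job $i$ has a known size $x_i$ and a weight $w_i$. Throughout, the weights *favor small jobs*, meaning that the jobs can be indexed so that

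$$x_1\ge x_2\ge\dots\ge x_M>0,\qquad 0<w_1\le w_2\le\dots\le w_M. \tag{1}$$

A job holding $n$ servers is served at rate $s(n)$. Except in Theorem 2, $s(n)=n^p$ with $0<p<1$.

A policy $P$ is a measurable choice of shares $\theta_i(t)\ge0$ with $\sum_i\theta_i(t)\le1$. Job $i$ completes at the first time $T_i$ such that

$$\int_0^{T_i}s\bigl(N\theta_i(t)\bigr)\,dt=x_i,$$

and its share is 0 from then on. If there is no such time, $T_i=\infty$. The number of jobs remaining at time $t$ is $m(t)=|\{i:T_i>t\}|$. The objective is the weighted flow time

$$F^P=\sum_{i=1}^M w_iT_i .$$

### Why a Direct Bound Is Possible

Take two jobs of unit weight, with $N=1$ and $p=1/2$. Put a price of $\sqrt3$ on each unit of work done on the job that finishes first, and a price of 1 on work done on the other job.

While both jobs are present, priced work is done at rate at most $\max_{0\le u\le1}(\sqrt{3u}+\sqrt{1-u})=2$. Afterwards it is done at rate at most 1. Flow time accrues at exactly these rates, 2 and then 1. The flow time is therefore at least the total price of the work. That total is smallest when the smaller job carries the higher price, so $F^P\ge x_1+\sqrt3\,x_2$. Giving three quarters of the system to job 2, and then all of it to job 1, attains the bound.

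The prices here belong to *positions in the completion order*. Had we attached the price $\sqrt3$ to job 2, the argument would fail for any policy that finishes job 1 first. For the general proof we attach the weights to positions as well. One list of prices then serves all $M!$ completion orders.

### Contributions

- Section 4 proves the main theorem of [1] for every $0<p<1$ and every instance satisfying (1). This includes the optimal allocation, the optimal value, and uniqueness up to null sets and identical jobs. The proof uses two textbook inequalities and no result from the scheduling literature.
- Section 5 reads off the structural properties used in [1], and extends the argument to a common concave speedup function, still under (1).

## 2. Prior Work

The policy and the formulas in Theorem 1 are due to Berg, Vesilo and Harchol-Balter [1]. They first show that optimal allocations are constant between departures. An interchange argument over many time intervals gives the shortest-job-first order. An induction through auxiliary slowed-down systems gives the scale-free property. They then express the objective in scale-free variables, solve the first-order conditions, check that the solution has the assumed order, and convert it back to allocations. Of these steps we keep only the convexity observation behind the check, which we reprove as Lemma 1(a). Their earlier preprint [2] treats unit weights, optimizing first within each completion order and then over orders.

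Aalto, Penttinen, Lassila and Osti [3, 4] study unweighted flow time for symmetric capacity regions in wireless systems. Their recursion gives an optimal value that is linear in the job sizes, under a monotonicity condition on its coefficients. For unit weights, our prices correspond to those coefficients.

Li, Ju, Eryilmaz and Shroff [5] extend [1] to strictly increasing, strictly concave, continuously differentiable speedup functions. They also begin with the structure of an optimal policy. A perturbation argument shows that ratios of marginal speedups stay constant, and a water-filling procedure then constructs the allocations.

The work closest in method is that of Jäger, Lindermayr and Zondervan [6, Section 2.1] on polytope scheduling. For each completion order, they choose prices so that the largest possible rate of priced work equals the remaining weight. Integrating over time then bounds every schedule with that order. The middle step of our chain is this argument, and we claim no novelty for it. Using submodularity, they express the optimum as a minimum over all $M!$ orders, each with its own price vector. To obtain Theorem 1 from that formula, one must still compare these vectors, which for unequal weights need not be permutations of one another. Rearranging the weights removes this comparison, and our proof needs no submodularity.

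Pairing job sizes with positional coefficients is a classical device for unweighted flow time on parallel machines; see, for example, Horn [7]. Our contribution is to place the price bound between two rearrangements, one of sizes and one of weights, and to show that this alone proves the weighted theorem.

## 3. Overview of the Results

Let $q=1/(1-p)>1$, and let $z(k)=w_1+\dots+w_k$ with $z(0)=0$. Define *prices* $v_k$ and *shares* $a_{m,k}$ by

$$v_k=\bigl[z(k)^q-z(k-1)^q\bigr]^{1/q},\qquad a_{m,k}=\left(\frac{v_k}{z(m)}\right)^{q}\qquad(1\le k\le m\le M). \tag{2}$$

The shares are positive, and $\sum_{k=1}^m a_{m,k}=1$ by telescoping.

**Definition (heSRPT).** Whenever $m$ jobs remain, list them by increasing index and give the $k$th of them the share $a_{m,k}$.

**Theorem 1 (Optimal Allocation and Optimal Weighted Flow Time).** *Suppose that all jobs are present at time 0, that $s(n)=n^p$ with $0<p<1$, and that (1) holds.*

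*(i) Every policy $P$ satisfies*

$$F^P\ \ge\ F^*:=\frac1{s(N)}\sum_{k=1}^M x_k\Bigl[z(k)^{\frac1{1-p}}-z(k-1)^{\frac1{1-p}}\Bigr]^{1-p}=\frac1{s(N)}\sum_{k=1}^M v_kx_k .$$

*(ii) heSRPT attains $F^*$. It completes the jobs one at a time in the order $M,M-1,\dots,1$, so its allocation function is*

$$\theta_i^*(t)=\begin{cases}\left(\dfrac{z(i)}{z(m(t))}\right)^{\frac1{1-p}}-\left(\dfrac{z(i-1)}{z(m(t))}\right)^{\frac1{1-p}},&1\le i\le m(t),\\[2ex]0,&i>m(t).\end{cases}$$

*(iii) Every optimal policy agrees with heSRPT at almost every time, up to permuting jobs that have the same size and the same weight.*

Section 4 proves Theorem 1. Its consequences for mean slowdown and mean flow time, and the extension to other speedup functions, appear in Section 5.

## 4. Minimizing Weighted Flow Time

We use two standard inequalities [8, Sections 2.5 and 10.2].

**Weighted AM–GM.** For $a,u\ge0$ and $0<p<1$, we have $a^{1-p}u^p\le(1-p)a+pu$, with equality if and only if $u=a$.

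**Rearrangement.** If one of the finite sequences $\alpha,\beta$ is nondecreasing and the other is nonincreasing, then $\sum_k\alpha_k\beta_k\le\sum_k\alpha_k\beta_{\pi(k)}$ for every permutation $\pi$. If $\alpha$ is strictly monotone, equality forces $\beta_{\pi(k)}=\beta_k$ for all $k$, since otherwise swapping two out-of-order entries would strictly lower the right side.

### 4.1 The Prices

**Lemma 1.** *(a) The prices satisfy $v_1<v_2<\dots<v_M$.*

*(b) Let $1\le m\le M$, and let $u_1,\dots,u_m\ge0$ have sum at most 1. Then*

$$\sum_{k=1}^m v_ku_k^p\le z(m),$$

*with equality if and only if $u_k=a_{m,k}$ for all $k\le m$.*

*Proof.* (a) We have $v_k^q=\int_0^{w_k}q\,(z(k-1)+y)^{q-1}\,dy$. Passing from $k$ to $k+1$ strictly increases the integrand and does not shorten the interval.

(b) Since $v_k=z(m)\,a_{m,k}^{1-p}$, AM–GM gives

$$\sum_{k=1}^m v_ku_k^p=z(m)\sum_{k=1}^m a_{m,k}^{1-p}u_k^p\le z(m)\sum_{k=1}^m\bigl((1-p)a_{m,k}+pu_k\bigr)\le z(m).$$

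The first inequality is tight exactly when $u_k=a_{m,k}$ for all $k$, and then so is the second. ∎

### 4.2 The Lower Bound

*Proof of Theorem 1(i).* We may assume that $P$ completes every job, since otherwise $F^P=\infty$. List the jobs from last finished to first finished, breaking ties arbitrarily:

$$T_{\pi(1)}\ge T_{\pi(2)}\ge\dots\ge T_{\pi(M)} .$$

Then $t<T_{\pi(k)}$ if and only if $k\le m(t)$. This fact, together with $s(N\theta)=s(N)\theta^p$, gives the two equalities in the following chain:

$$
\begin{aligned}
F^*&\overset{\text{(A)}}{\le}\frac1{s(N)}\sum_{k=1}^M v_k\,x_{\pi(k)}
=\int_0^\infty\sum_{k=1}^{m(t)}v_k\,\theta_{\pi(k)}(t)^p\,dt\\
&\overset{\text{(B)}}{\le}\int_0^\infty z(m(t))\,dt
=\sum_{k=1}^M w_k\,T_{\pi(k)}\\
&\overset{\text{(C)}}{\le}\sum_{k=1}^M w_{\pi(k)}\,T_{\pi(k)} .
\end{aligned}\tag{3}
$$

Step (A) is rearrangement, as $v_k$ is increasing and $x_k$ is nonincreasing. Step (B) is Lemma 1(b) at each time $t$; both integrands vanish once $m(t)=0$. Step (C) is rearrangement, as $T_{\pi(k)}$ is nonincreasing and $w_k$ is nondecreasing. The last sum is $F^P$. ∎

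### 4.3 Attaining the Bound

*Proof of Theorem 1(ii).* Between departures, heSRPT serves each remaining job at a constant positive rate, so every job completes. By Lemma 1(a), $a_{m,k}$ is strictly increasing in $k$. Job $k+1$ thus starts no larger than job $k$, and is served strictly faster as long as both are present. Hence $T_{k+1}<T_k$.

The jobs present at time $t$ are therefore $1,\dots,m(t)$, and job $k$ holds the share $a_{m(t),k}$. This is the stated allocation function. In (3), $\pi$ is the identity, so (A) and (C) are equalities. So is (B), by Lemma 1(b). ∎

This establishes that heSRPT is optimal. Uniqueness comes from the equality cases of the same chain.

*Proof of Theorem 1(iii).* If $P$ is optimal, then (A), (B) and (C) are all equalities. Since $v_k$ is strictly increasing, (A) gives $x_{\pi(k)}=x_k$ for all $k$. By Lemma 1(b), (B) gives $\theta_{\pi(k)}(t)=a_{m(t),k}$ for almost every $t$ and all $k\le m(t)$.

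These sizes and shares determine the departure times one after another. Thus job $\pi(k)$ has the same completion time, and almost everywhere the same share, as job $k$ has under heSRPT. In particular $T_{\pi(k)}$ is strictly decreasing, so (C) gives $w_{\pi(k)}=w_k$ for all $k$. ∎

## 5. Discussion

### 5.1 Applying the Theorem

**Corollary 1 (Mean Slowdown and Mean Flow Time).** *If all jobs are present at time 0 and $s(n)=n^p$ with $0<p<1$, then heSRPT with $w_i=s(N)/x_i$ minimizes mean slowdown, and heSRPT with $w_i=1$ minimizes mean flow time. In each case the minimum is $F^*/M$.*

*Proof.* Index the jobs by nonincreasing size. Both choices of weights satisfy (1), and $F^P/M$ is by definition the corresponding mean. ∎

The properties that precede the theorem in [1] now follow from it.

**Corollary 2 (Structure of Optimal Policies).** *In the setting of Theorem 1, and up to null sets and permutations of identical jobs, every optimal policy is constant between departures and completes the jobs shortest first. It is also scale-free: for all $t<T_i$,*

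$$\frac{\theta_i(t)}{\sum_{j=1}^{i}\theta_j(t)}=1-\left(\frac{z(i-1)}{z(i)}\right)^{q}.$$

*Proof.* By part (iii), it suffices to consider heSRPT. All three claims follow from part (ii), where the denominator telescopes to $(z(i)/z(m(t)))^q$. ∎

### 5.2 Other Speedup Functions

The chain (3) needs only nondecreasing prices for which the largest rate of priced work on $m$ jobs is $z(m)$. Concavity is enough to provide them. Write

$$r(u)=\frac{s(Nu)}{s(N)},\qquad \Delta_m=\Bigl\{u\in[0,1]^m:\ \sum_k u_k\le1\Bigr\}.$$

**Theorem 2 (Concave Speedup).** *Suppose that all jobs are present at time 0 and that (1) holds. Let their common speedup function $s$ be continuous, nondecreasing and concave on $[0,N]$, with $s(0)=0<s(N)$. Then there are prices $0<v_1\le\dots\le v_M$ such that*

$$\max_{u\in\Delta_m}\ \sum_{k=1}^m v_k\,r(u_k)=z(m)\qquad(1\le m\le M), \tag{4}$$

*and each maximum is attained at a vector $a_{m,1}\le\dots\le a_{m,m}$. The minimum weighted flow time is $\frac1{s(N)}\sum_k v_kx_k$. It is attained by using these shares in the definition of heSRPT.*

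The proof is in Appendix A. Theorem 2 covers the speedup functions of [5] and needs neither differentiability nor strict concavity. It does not supply the closed forms and algorithms of [5] for computing the shares, and it makes no claim of uniqueness.

## 6. Conclusion

For jobs present at time 0, with speedup $n^p$ and weights favoring small jobs, the optimality of heSRPT reduces to the chain (3). The middle inequality determines how the servers should be split, and the outer two determine which job should receive each share. The argument does not address arrivals, job-dependent speedup functions, or weights that violate (1).

## References

[1] B. Berg, R. Vesilo and M. Harchol-Balter. heSRPT: Parallel scheduling to minimize mean slowdown. *Performance Evaluation* 144, 2020. arXiv:2011.09676.

[2] B. Berg, R. Vesilo and M. Harchol-Balter. heSRPT: Optimal parallel scheduling of jobs with known sizes. arXiv:1903.09346, 2019.

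[3] S. Aalto, A. Penttinen, P. Lassila and P. Osti. On the optimal trade-off between SRPT and opportunistic scheduling. *Proceedings of ACM SIGMETRICS*, 185–196, 2011.

[4] S. Aalto, A. Penttinen, P. Lassila and P. Osti. Optimal size-based opportunistic scheduler for wireless systems. *Queueing Systems* 72, 2012. doi:10.1007/s11134-012-9285-y.

[5] C. Li, P. Ju, A. Eryilmaz and N. B. Shroff. Optimal parallel scheduling under concave speedup functions. arXiv:2509.01811, 2025.

[6] S. Jäger, A. Lindermayr and B. Zondervan. Single-machine guarantees on unrelated machines and beyond: Proportional Fairness for nonclairvoyant polytope scheduling. arXiv:2610.32545, 2026.

[7] W. A. Horn. Minimizing average flow time with parallel machines. *Operations Research* 21, 846–847, 1973.

[8] G. H. Hardy, J. E. Littlewood and G. Pólya. *Inequalities*, 2nd edition. Cambridge University Press, 1952.

## Appendix A. Proof of Theorem 2

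*The prices exist.* We choose them one at a time, as in [6, Section 2.1.3]. Suppose that $v_1,\dots,v_{m-1}$ have been chosen. The maximum in (4) is continuous in $v_m\ge0$, because $0\le r\le1$. It equals $z(m-1)$ at $v_m=0$, and it is always at least $v_m$. It therefore equals $z(m)$ for some $v_m>0$.

*The prices are nondecreasing.* Fix $1\le m<M$. Let $u\in\Delta_{m+1}$ and $y\in\Delta_{m-1}$ be maximizers in (4), where $y$ is empty if $m=1$. The vector

$$\left(\frac{u_1+y_1}{2},\ \dots,\ \frac{u_{m-1}+y_{m-1}}{2},\ \frac{u_m+u_{m+1}}{2}\right)$$

lies in $\Delta_m$. By (4) and the concavity of $r$,

$$
\begin{aligned}
2z(m)&\ge\sum_{k<m}v_k\bigl(r(u_k)+r(y_k)\bigr)+v_m\bigl(r(u_m)+r(u_{m+1})\bigr)\\
&=z(m-1)+z(m+1)-(v_{m+1}-v_m)\,r(u_{m+1}).
\end{aligned}
$$

Hence $(v_{m+1}-v_m)\,r(u_{m+1})\ge w_{m+1}-w_m\ge0$. Moreover $r(u_{m+1})>0$, since otherwise dropping the last coordinate of $u$ would give $z(m+1)\le z(m)$. Thus $v_{m+1}\ge v_m$.

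Because $r$ is nondecreasing, rearrangement now shows that a maximizer in (4) remains a maximizer when its coordinates are sorted into nondecreasing order. This gives the shares $a_{m,k}$.

*The policy is optimal.* The chain (3) holds for every policy that completes all jobs, with $F^*=\frac1{s(N)}\sum_k v_kx_k$, with $r(\theta)$ in place of $\theta^p$, and with (4) justifying step (B).

Under the stated policy, some remaining job has a constant positive rate between any two departures, because $z(m)>0$. So every job completes. Job $k+1$ starts no larger than job $k$ and is served at least as fast while both are present, so $T_{k+1}\le T_k$. We may therefore take $\pi$ to be the identity, which makes (A) and (C) equalities. Step (B) is an equality by the choice of shares. ∎
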